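\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\qedsymbol}{\hspace{\fill}\rule{1.5ex}{1.5ex}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\qedsymbol\medskip}
\newcounter{rem}
\newcommand{\remark}[1]{\medskip\refstepcounter{rem}\noindent\textbf{Remark \therem\ - #1:} }
\newcommand{\WF}{\mathsf{WF}}
\newcommand{\Conv}{\mathsf{Conv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
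\newcommand{\kc}{\kappa_{\mathrm{c}}}
\newcommand{\ke}{\kappa_{\mathrm{e}}}
\newcommand{\ko}{\kappa_{\mathrm{o}}}

\begin{document}

\title{Sharp Convergence Thresholds for Asynchronous Iterative Waterfilling on Wideband Rayleigh Fading Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how likely iterative waterfilling is to converge on a multipath Rayleigh fading interference channel. The number of users and their signal-to-noise ratios are fixed, each channel has $L$ i.i.d.\ taps with $L\to\infty$, and all cross gains are scaled by a factor $\eps$. We prove that global convergence of the totally asynchronous algorithm has a sharp threshold at $\eps=\kc/\ln L$, where $\kc$ is an explicit minimum over the cycles of the network. The threshold for uniqueness of the Nash equilibrium is the same minimum over the even cycles. In a symmetric network of $Q$ users, the convergence threshold is $2(Q-1)$ times that of the standard spectral radius condition. For independent carriers and small $\eps$, we give a carrier-by-carrier test that is necessary and sufficient with high probability, and hence the probability of convergence up to a vanishing error. For fixed path losses, however weak the interference, and three or more users, with high probability no updating schedule makes the undamped algorithm converge from the flat allocation. Smoothing and averaging with comparable update rates fail as well. The failure is nevertheless small: for weak interference, the worst limiting distance from equilibrium, averaged over the carriers, is $\exp(-(\kc+o(1))/\eps)$.
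\end{abstract}

\section{Introduction and Motivation}

When the receivers of a frequency-selective interference channel treat interference as noise, the best reply of each link to the others is a waterfilling power allocation. Repeating this reply gives the Iterative WaterFilling Algorithm (IWFA) of Yu, Ginis and Cioffi \cite{Yu}. Its fixed points are the Nash Equilibria (NE) of the rate maximization game. Sufficient conditions for its convergence were obtained in \cite{Yu,Luo-Pang,Shum,PartII}. Scutari, Palomar and Barbarossa \cite{AIWFA} showed that a single condition covers all updating schedules, including those with unbounded delays:
\begin{equation}
\rho(\bS^{\max})<1. \tag{C1}\label{C1}
\end{equation}
Here $\bS^{\max}$ collects, for each pair of links, the worst ratio of cross gain to direct gain over the carriers that both may use. The later theory of asynchronous best replies in \cite{SFPP} also rests on a worst-case matrix of this kind.

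On a fading channel, such a condition is a random event. The conditions were therefore compared in \cite{AIWFA,PartII} by simulating the probability that they hold under multipath Rayleigh fading, and a threshold behavior was observed in \cite{PartII}. Those curves only bound from below the quantity of interest, which is the probability that \emph{the algorithm} converges. Examples of nonconvergence are known (see, e.g., \cite{Leshem,Hong}, and \cite{Ghosh} for continuous-time dynamics in related games with budgets), but they are specially designed instances. They do not say whether failure is typical, or how far \eqref{C1} is from the truth. Random frequency-selective games have been analyzed in \cite{Bistritz}, for the different problem in which many users each select a channel. To our knowledge, the probability of convergence of the IWFA has not been determined.

This paper determines it in the wideband limit of the fading model of \cite{AIWFA}. We fix the number $Q$ of users and their signal-to-noise ratios, let the number $L$ of i.i.d.\ taps grow, and scale the cross gains by $\eps$.

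The first contribution is a sharp threshold. We assign an explicit cost to each cycle of users. Global asynchronous convergence holds with high probability if $\eps\ln L$ is a constant below the cheapest cost, and fails with high probability if it is a constant above it. The cheapest even cycle gives the sharp threshold for uniqueness of the NE. Above the cost of the cheapest odd cycle, \emph{no} schedule makes the undamped algorithm converge from the flat allocation. For independent carriers and small $\eps$, we also resolve the transition itself, by a test that examines one carrier at a time.

The second contribution concerns fixed path losses. With three or more users, nonconvergence becomes the rule as $L$ grows, however far apart the links are. It is not cured by the smoothing of \cite{AIWFA} or by the averaging of \cite{Hong}, as long as the users adapt at comparable rates. We then show why the algorithm is useful all the same: its residual oscillation is exponentially small in $1/\eps$, and we find the exact exponent.

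Several ingredients are classical. Weighted maximum norms are the standard tool for asynchronous iterations \cite{BT}. Fixing the budget multipliers to obtain a contraction is also done in \cite{Ghosh}. Bracketing best replies by monotone iterations goes back at least to \cite{MR}. The association of even inhibitory cycles with multiple equilibria, and of odd ones with oscillation, is familiar from the study of regulatory networks \cite{Thomas,Elowitz}. What we show is that, on Rayleigh channels, such cycles on single carriers account exactly for the loss of global convergence.

Section \ref{sec:model} describes the channel, the game and the algorithm. Section \ref{sec:threshold} gives the thresholds and the probability of convergence, and compares them with \eqref{C1}. Section \ref{sec:fixed} deals with fixed path losses, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

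\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System model}

The links $q\in\Omega=\{1,\ldots,Q\}$, $Q\geq2$, share $N$ carriers. We write $\av{f}=\frac1N\sum_k f(k)$ for an average over the carriers, and make the following assumptions.

\noindent\textbf{A.1} The fading power from source $r$ to destination $q$ on carrier $k$ is
\[
X_{qr}(k)=\Big|\sum_{l=0}^{L-1}h_{qr}(l)e^{-2\pi i kl/N}\Big|^2,
\]
where all the taps $h_{qr}(l)$ are independent $\mathcal{CN}(0,1/L)$ variables and $N$ is a multiple of $L$. The realization does not change while the algorithm runs.

\noindent\textbf{A.2} After normalizing the powers, the direct gains are $X_{qq}(k)$ and the cross gains are $\eps c_{qr}X_{qr}(k)$. The constants $c_{qr}>0$ describe the geometry, and $\eps>0$ sets the level of interference.

\noindent\textbf{A.3} The noise at receiver $q$ is white, with variance $\sigma_q^2>0$.

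Each $X_{qr}(k)$ is exponential with unit mean, and the carriers are independent when $N=L$. A power allocation $\bp_q=(p_q(k))_k$ is feasible if it meets two constraints.

\noindent\textbf{Co.1} Transmit power: $\av{p_q}=1$.

\noindent\textbf{Co.2} Flat spectral mask: $0\le p_q(k)\le m_q$, where $m_q\in(1,\infty]$. The value $\infty$ means that there is no mask.

The parameters $Q$, $c_{qr}$, $\sigma_q^2$ and $m_q$ are fixed throughout. A statement holds \emph{with high probability} (w.h.p.) if it holds on an event whose probability tends to one as $L\to\infty$, for any choice of $N=N(L)$.

\subsection{Problem formulation as a game}

Each user maximizes its own information rate. Put
\[
\nu_q(k)=\frac{\sigma_q^2}{X_{qq}(k)},\qquad S_{qr}(k)=\frac{\eps c_{qr}X_{qr}(k)}{X_{qq}(k)}\quad(r\neq q),\qquad S_{qq}(k)=0 .
\]
For water levels $\mu\in\mathbb R^Q$, define on each carrier the map
\begin{equation}\label{T}
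(T_\mu x)_q=\big[\mu_q-\nu_q(k)-(\bS(k)x)_q\big]_0^{m_q},\qquad x\in\mathbb R^Q_+,
\end{equation}
where $[\,\cdot\,]_0^{m}$ is the projection onto $[0,m]$. The best reply $\WF_q(\bp)$ to a profile $\bp$ puts the power $(T_\mu\bp(k))_q$ on carrier $k$, with a level $\mu_q=\mu_q(\bp)$ that meets Co.1 \cite{AIWFA}. It is continuous and does not depend on $\bp_q$. The NE are the fixed points of $\WF=(\WF_q)_q$, and they exist by Brouwer's theorem.

\begin{center}\begin{minipage}{0.92\textwidth}
\hrule\smallskip\textbf{Algorithm 1: Iterative waterfilling with delays and damping}\smallskip\hrule\smallskip
Start from a feasible $\bp^{(0)}$. For $n=0,1,\ldots$ and $q\in\Omega$, set
\[
\bp_q^{(n+1)}=(1-\gamma_q^{(n)})\,\bp_q^{(n)}+\gamma_q^{(n)}\,\WF_q\big(\bp_1^{(\tau_1^q(n))},\ldots,\bp_Q^{(\tau_Q^q(n))}\big),
\]
where $\gamma_q^{(n)}\in[0,1]$, $0\le\tau_r^q(n)\le n$, and $\tau_r^q(n)\to\infty$.
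\smallskip\hrule
\end{minipage}\end{center}

The \emph{smoothed asynchronous IWFA} of \cite{AIWFA} has $\gamma_q^{(n)}\in\{0,1-\alpha_q\}$, with $\alpha_q\in[0,1)$ and infinitely many updates by each user. The \emph{undamped} IWFA is the case $\alpha_q=0$. The \emph{simultaneous} IWFA has $\gamma_q^{(n)}=1$ and $\tau_r^q(n)=n$. We study the property that \cite{AIWFA} derives from \eqref{C1}.

\begin{definition}
A channel realization has property $\Conv$ if the NE is unique and the smoothed asynchronous IWFA converges to it for all feasible starting points, all schedules and all $\alpha_q\in[0,1)$.
\end{definition}

Our negative results do not rely on exceptional starting points. Fix any $\Gamma\geq1$, and call a feasible profile \emph{spread} if all its entries lie in $[1/\Gamma,\Gamma]$. The flat allocation $p_q(k)\equiv1$ is spread.

\section{The Convergence Threshold of Asynchronous Iterative Waterfilling}\label{sec:threshold}

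The function $f_q(\mu)=\E[\mu-\nu_q]_0^{m_q}$ is strictly increasing for $\mu>0$. The root $\mu_q^0>1$ of $f_q(\mu)=1$ is the water level of user $q$ in the absence of interference. Let $\bG$ be the matrix with zero diagonal and entries
\[
g_{qr}=c_{qr}\,\mu_q^0/\sigma_q^2 .
\]
A \emph{cycle} $\cC$ is a cyclically ordered set of $\ell\geq2$ distinct users, and $q^-$ denotes the predecessor of $q$ in it. Its \emph{cost} is
\begin{equation}\label{cost}
\kappa(\cC)=\ell\,\Big(\prod_{q\in\cC}g_{qq^-}\Big)^{-1/\ell}.
\end{equation}
Let $\ke$ and $\ko$ be the smallest costs of a cycle of even and of odd length, with $\ko=\infty$ if $Q=2$. Let $\kc=\min\{\ke,\ko\}$.

\begin{theorem}\label{th:threshold}
Let $\eps=\kappa/\ln L$ with $\kappa>0$ fixed. The following statements hold w.h.p.

\noindent(i) If $\kappa<\kc$, then $\Conv$ holds. If $\kappa>\kc$, then the simultaneous IWFA converges from no spread starting point.

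\noindent(ii) If $\kappa<\ke$, then the NE is unique. If $\kappa>\ke$, then there are at least $2^{L^a}$ NE, for any fixed $0<a<1-\ke/\kappa$.

\noindent(iii) If $\kappa>\ko$, then there is no spread starting point and no schedule for which the undamped IWFA converges.
\end{theorem}

\begin{proof}
Below the threshold, each carrier is a contraction in a norm of its own, and the water levels couple the carriers only weakly. Above it, some carrier behaves as a ring of inverters, whatever happens on the others. The details are in Appendix \ref{app:threshold}.
\end{proof}

In (iii) the schedule may be designed with full knowledge of the channel. To compare with \eqref{C1}, we use its most favorable form. Thus $[\bS^{\max}]_{qr}$ is the maximum of $S_{qr}(k)$ over $\mathcal D_q^{\min}\cap\mathcal D_r^{\min}$, where $\mathcal D_q^{\min}$ is the set of carriers that user $q$ uses in reply to at least one feasible profile \cite{AIWFA}.

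\begin{proposition}\label{pr:C1}
If $\eps=\kappa/\ln L$, then $\bS^{\max}\to\kappa\bG$ in probability. Hence \eqref{C1} has its threshold at $\kappa=1/\rho(\bG)$.
\end{proposition}

\begin{proof} See Appendix \ref{app:threshold}. \end{proof}

\begin{corollary}
The threshold $\kc$ is at least $2/\rho(\bG)$. If $c_{qr}=c_{rq}$ for all $q\ne r$, then
\[
\kc=\ke=2\big/\max_{q\neq r}\sqrt{g_{qr}g_{rq}} .
\]
If $g_{qr}=g$ for all $q\neq r$ and $Q\geq3$, then
\[
\frac1{\rho(\bG)}=\frac1{(Q-1)g},\qquad \kc=\ke=\frac2g,\qquad \ko=\frac3g .
\]
\end{corollary}

\begin{proof}
The geometric mean of the entries of $\bG$ along a cycle is at most $\rho(\bG)$. If $c_{qr}=c_{rq}$, a cycle and its reverse have the same product, so this mean is at most $\max\sqrt{g_{qr}g_{rq}}$. All the claims now follow from \eqref{cost}.
\end{proof}

\remark{Physical interpretation of the threshold}
User $q$ transmits only where $X_{qq}(k)>\sigma_q^2/\mu_q^0$, up to a vanishing correction. On such carriers $S_{qr}(k)$ is at most about $\eps g_{qr}X_{qr}(k)$. Each $X_{qr}$ reaches $\ln L$ somewhere in the band, and \eqref{C1} acts as if all these peaks coincided. In fact, on any one carrier the \emph{sum} of all the cross fading powers is at most about $\ln L$. The cheapest way to create an instability with this total is to spend it evenly along one cycle. With reciprocal path losses, only the most strongly coupled pair matters. For seven symmetric users, the algorithm asymptotically tolerates $12$ times the interference allowed by \eqref{C1}.

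\remark{Uniqueness versus convergence}
Take three users with gains $g$ in one direction around the ring and $g'<4g/9$ in the other. Then $\ko=3/g<\ke$. For $\kappa<\ko$ all schedules converge. For $\ko<\kappa<\ke$ the NE is still unique, but no undamped schedule reaches it from a spread starting point.

\medskip
We now look inside the transition. The map $T_\mu$ reverses order. So the even iterates of $T_\mu$ started at $x=0$ increase to a limit $l(\mu)$, and the odd ones decrease to a limit $u(\mu)\geq l(\mu)$. We say that the carrier \emph{settles} at $\mu$ if $u(\mu)=l(\mu)$. The \emph{mean-field levels} $\hat\mu$ are a solution of
\begin{equation}\label{mf}
\E\,u_q(\hat\mu)=1,\qquad \mu_q^0/2\le\hat\mu_q\le2\mu_q^0,\qquad q\in\Omega .
\end{equation}
Let $\pi(\eps)$ be the probability that a carrier does not settle at $\hat\mu$. Neither $\hat\mu$ nor $\pi(\eps)$ depends on $L$ or $N$.

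\begin{theorem}\label{th:exact}
There is $\eps_0>0$ such that \eqref{mf} has a solution for every $\eps\le\eps_0$. Fix any one, and let $N=L$. With probability tending to one, uniformly in $\eps\in(0,\eps_0]$, the following are equivalent:

\noindent(a) $\Conv$ holds;

\noindent(b) the simultaneous IWFA converges from every feasible starting point;

\noindent(c) every carrier settles at $\hat\mu$.

\noindent Consequently, uniformly in $\eps\in(0,\eps_0]$,
\begin{equation}\label{prob}
\Pr\{\Conv\}=\big(1-\pi(\eps)\big)^N+o(1).
\end{equation}
Moreover, $\eps\ln\pi(\eps)\to-\kc$ as $\eps\to0$.
\end{theorem}

\begin{proof} See Appendix \ref{app:exact}. \end{proof}

\remark{A necessary and sufficient condition}
Condition (c) involves only $Q$ variables at a time and no power constraint. The equivalence of (a) and (b) says that, on these channels, total asynchrony is asymptotically no harder than simultaneous updating.

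For two users without masks, put $b_q=\hat\mu_q-\nu_q$. A carrier fails to settle exactly when $b_1,b_2>0$, $S_{12}b_2\geq b_1$ and $S_{21}b_1\geq b_2$. Indeed, in that case the iterates alternate between $0$ and $b$. If instead $b_1,b_2>0$ and, say, $S_{12}b_2<b_1$, then the two-step map of user $1$ is concave and positive at zero, so it has one fixed point. Therefore
\[
\pi(\eps)=\E\Big[\exp\Big(-\frac{\sigma_1^2b_1}{\eps c_{12}\nu_1b_2}-\frac{\sigma_2^2b_2}{\eps c_{21}\nu_2b_1}\Big);\ b_1>0,\ b_2>0\Big].
\]

\section{Networks with Fixed Path Losses}\label{sec:fixed}

We next keep $\eps$ fixed while $L$ grows. The natural remedy for oscillation is damping, so we include a broad class of damped schedules.

\begin{definition}
Let $0<\alpha_-\le\alpha_+<1$. A run of Algorithm 1 is \emph{$(\alpha_-,\alpha_+)$-balanced} if there are times $0=n_0<n_1<\cdots$ such that, for all $q$, $r$ and $j$,
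\[
\alpha_-\le\prod_{n_j\le n<n_{j+1}}\big(1-\gamma_q^{(n)}\big)\le\alpha_+,\qquad\text{and}\qquad \tau_r^q(n)\geq n_{j}\ \text{ for } n\geq n_{j+1}.
\]
\end{definition}

The smoothed IWFA with $\alpha_q\in(0,1)$ is balanced when its delays and the gaps between its updates are bounded. Averaging without delays, with a common step $\gamma^{(n)}\le1/2$ and $\sum_n\gamma^{(n)}=\infty$, is $(1/4,1/2)$-balanced. This includes the vanishing steps considered in \cite{Hong}.

\begin{theorem}\label{th:fixed}
Fix any $\eps>0$ and $0<\alpha_-\le\alpha_+<1$. With probability $1-O(1/L)$, the following statements hold.

\noindent(i) There are at least $2^{aL}$ NE, for a constant $a>0$, and the simultaneous IWFA converges from no spread starting point.

\noindent(ii) If $Q\geq3$, no run of the undamped IWFA from a spread starting point converges.

\noindent(iii) If $Q\geq3$, no $(\alpha_-,\alpha_+)$-balanced run from a spread starting point converges.
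\end{theorem}

\begin{proof} See Appendix \ref{app:fixed}. \end{proof}

To measure how serious this failure is, define the residual error
\[
D=\sup\ \limsup_{n\to\infty}\ \max_{q}\ \big\langle|p_q^{(n)}-p_q^\star|\big\rangle .
\]
The supremum is over all runs of the smoothed asynchronous IWFA, from all feasible starting points, and over all NE $\bp^\star$.

\begin{theorem}\label{th:exponent}
For every $\zeta>0$ there is $\eps_1>0$ such that, for each fixed $\eps\le\eps_1$, w.h.p.
\[
e^{-(\kc+\zeta)/\eps}\le D\le e^{-(\kc-\zeta)/\eps}.
\]
The simultaneous IWFA is within the upper bound of every NE after $O(1/\eps)$ iterations, with a constant independent of $L$ and $N$.
\end{theorem}

\begin{proof} See Appendix \ref{app:fixed}. \end{proof}

\remark{Why the algorithm appears to converge}
For a given channel, \eqref{C1} holds once the links are far enough apart \cite{AIWFA}. Theorem \ref{th:fixed} shows that no distance suffices for all bandwidths. By Theorem \ref{th:exponent}, however, under weak interference all the equilibria and all the limit points of the algorithm are exponentially close to one another on average over the band. Exact convergence is lost when the expected number $N\pi(\eps)$ of unsettled carriers in \eqref{prob} becomes of order one. A simulation with few independent carriers and weak interference is unlikely to contain any.

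\section{Conclusion}\label{sec:concl}

For a fixed number of users on Rayleigh channels with many i.i.d.\ taps, we have found the sharp thresholds for global convergence of the asynchronous IWFA and for uniqueness of the NE. For independent carriers and weak interference, we have also found the probability of convergence up to a vanishing error. With fixed path losses and at least three users, exact convergence typically fails for every undamped schedule and for balanced damped ones. Under weak interference the residual error is exponentially small, with the same constant $\kc$ as its exponent.

The results are asymptotic, and we make no claim about their accuracy for small $L$. We have also not determined the behavior of particular schedules, such as the sequential one, for $\kc<\kappa<\ko$. For two users, this range is everything above the threshold.

\bigskip
\noindent\textbf{\Large Appendix}
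\appendix

\section{Preliminary Results}\label{app:prelim}

The letter $C$ denotes constants that may depend on the fixed parameters and on the tolerance $\delta$ below, but not on $L$, $N$ or $\eps$. Vector inequalities are componentwise. We put $\Sigma(k)=\sum_{q\neq r}X_{qr}(k)$, which has a Gamma distribution with shape $Q(Q-1)$.

\medskip
\noindent\textbf{Properties of the fading.} The carriers split into combs $\{k_0+jN/L:0\le j<L\}$. Within a comb the frequency responses are a unitary transform of the taps, up to a common scale, so they are i.i.d. Hence any function $\varphi$ of the fading on one carrier satisfies
\begin{equation}\label{lln}
\operatorname{Var}\av{\varphi}\le\operatorname{Var}(\varphi)/L .
\end{equation}
Also, for every $\delta>0$, w.h.p.
\begin{equation}\label{max}
\max_k\Sigma(k)\le(1+\delta)\ln L .
\end{equation}
To see this, note that $\sqrt{\Sigma}$ is the norm of a vector trigonometric polynomial of degree less than $L$. By Bernstein's inequality, its maximum is at most $1+o(1)$ times its maximum on a uniform grid of $\lceil L\ln L\rceil$ frequencies. A union bound over the grid gives \eqref{max}.

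\medskip
\noindent\textbf{Properties of the water levels.} For $\delta>0$ with $\delta\mu_q^0\le1/6$ for all $q$, put
\[
\cM=\prod_q\big[(1-\delta)\mu_q^0,(1+\delta)\mu_q^0\big],\qquad B_{qr}(k)=(1+\delta)\,\eps\, g_{qr}X_{qr}(k),\qquad B_{qq}(k)=0 .
\]
If $\nu_q(k)\geq(1+\delta)\mu_q^0$, then $(T_\mu x)_q=0$ for all $\mu\in\cM$. Otherwise $S_{qr}(k)\le B_{qr}(k)$. So on every carrier, for $\mu,\mu'\in\cM$ and $x,x'\geq0$,
\begin{equation}\label{P}
(T_\mu x-T_{\mu'}x')_q\le(\mu_q-\mu_q')^++\sum_rB_{qr}(k)\,(x_r'-x_r)^+ .
\end{equation}

\begin{lemma}\label{le:levels}
(a) For each fixed $\eps$ there is $\bar\mu\geq\max\{2,\Gamma\}$ such that, with probability $1-O(1/L)$, we have $1\le\mu_q(\bp)\le\bar\mu$ for all $q$ and all feasible $\bp$.

(b) Fix $\delta$. With probability $1-O(1/L)$, the following hold for all $\eps$ below a constant that depends on $\delta$. First, $\av{\Sigma}\le Q^2$. Second, $\mu(\bp)\in\cM$ for all feasible $\bp$. Third, for a constant $\beta>0$, all $\mu,\mu'\in\cM$, and all nonnegative profiles with $\av{p_r},\av{p_r'}\le2$ for every $r$,
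\begin{equation}\label{Lip}
\beta\,|\mu_q-\mu_q'|\le\big\langle(\bB|\bp-\bp'|)_q\big\rangle+\big|\big\langle(T_\mu\bp-T_{\mu'}\bp')_q\big\rangle\big| .
\end{equation}
\end{lemma}

\begin{proof}
Given $R>1$, call a carrier \emph{quiet} for $\bp$ if $p_r(k)\le R$, $X_{qr}(k)\le R$ and $X_{qq}(k)\geq1/R$ for all $q\neq r$. By Markov's inequality and \eqref{lln}, with probability $1-O(1/L)$ the fraction of carriers that are not quiet is at most $\omega(R)$, where $\omega(R)\to0$ as $R\to\infty$. This holds simultaneously for all profiles with averages at most $2$. On a quiet carrier, $(\bS\bp)_q\le c\,\eps R^3$ with $c=\max_q\sum_{r\neq q}c_{qr}$.

(a) No power exceeds the level, so $\mu_q(\bp)\geq1$. Choose $R$ with $(1-\omega(R))\min\{m_q,2\}>1$ for all $q$. At the level $2+\sigma_q^2R+c\,\eps R^3$, the quiet carriers alone exceed the power budget.

(b) By \eqref{lln}, we may assume that $\av\Sigma\le Q^2$. We may also assume that $\av{[\mu-\nu_q]_0^{m_q}}$ is less than $1$ at $\mu=(1-\delta)\mu_q^0$, and exceeds $1$ by a fixed margin at $\mu=(1+\delta/2)\mu_q^0$. Interference only raises the level, which gives the lower end of $\cM$. For the upper end, choose $R$ so that $2\mu_q^0\omega(R)$ is below the margin, and then $\eps$ so that $c\,\eps R^3\le\delta/2$.

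We may further assume that $\mu_q^0-\nu_q(k)\in[1/3,2/3]$ on a fraction at least $2\beta$ of the carriers, where $\beta>0$ is a constant. Take $R$ large enough that $2\omega(R)\le\beta$, and $\eps$ small enough that $c\,\eps R^3\le1/6$. Then a fraction at least $\beta$ of the carriers are of this kind and quiet for both profiles. On them, the projection in \eqref{T} is inactive for user $q$ in both cases. Suppose that $\mu_q\geq\mu_q'$. On these carriers,
\[
(T_\mu\bp-T_{\mu'}\bp')_q\geq\mu_q-\mu_q'-(\bB|\bp-\bp'|)_q .
\]
On the others, the left side is at least $-(\bB|\bp-\bp'|)_q$ by \eqref{P}. Averaging gives \eqref{Lip}.
\end{proof}

Whenever $\eps$ is small, we work on the event of part (b) and put $\bar\mu=\max\{\Gamma,2\max_q\mu_q^0\}$. In both regimes, every waterfilling reply is bounded by $\bar\mu$.

\medskip
\noindent\textbf{Cycles and regular carriers.} The cost \eqref{cost} enters through the following inequality.

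\begin{lemma}\label{le:cycle}
Let $\mathbf Y\geq0$ have zero diagonal, and let $\rho$ be the spectral radius of $(g_{qr}Y_{qr})$. If $\rho>0$, there is a cycle $\cC$ with $Y_{qq^-}>0$ for all $q\in\cC$ and $\sum_{q,r}Y_{qr}\geq\rho\,\kappa(\cC)$.
\end{lemma}

\begin{proof}
Let $v\geq0$ be a Perron vector. For each $q$ with $v_q>0$, let $r(q)$ maximize $g_{qr}v_r$ among the $r$ with $Y_{qr}>0$. Then $v_{r(q)}>0$ and
\[
\sum_rY_{qr}\geq\frac{\rho\,v_q}{g_{q\,r(q)}\,v_{r(q)}} .
\]
The map $q\mapsto r(q)$ has a cycle. Sum over it and apply the arithmetic-geometric mean inequality; the factors $v_q$ cancel.
\end{proof}

Call a carrier \emph{regular} if $\eps\Sigma(k)\le(1-2\delta)\kc$. By Lemma \ref{le:cycle}, $\rho(\bB(k))\le1-\delta$ on such a carrier. These matrices lie in a compact set, so
\[
v(k)=(\mathbf I-\bB(k))^{-1}\one
\]
has entries in $[1,V]$ for a constant $V$. A regular carrier settles at every $\mu\in\cM$, since \eqref{P} gives $u-l\le\bB(u-l)$. Define
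\[
\|\mathbf d\|=\max_{k\ \mathrm{regular}}\ \max_q\frac{|d_q(k)|}{v_q(k)},\qquad w=\big\langle(1+\eps\Sigma)\,1_{\mathrm{irregular}}\big\rangle .
\]
The Gamma tail gives, for small $\eps$,
\begin{equation}\label{Ew}
\E w\le e^{-(1-3\delta)\kc/\eps}.
\end{equation}

We shall use one elementary fact about the smoothed asynchronous IWFA. The vector $\bp_q^{(n)}$ is a convex combination of $\bp_q^{(0)}$ and of the past replies of user $q$, and the weight of each fixed term tends to zero. Hence:

\smallskip
\noindent(F) \emph{The upper limit of a continuous convex function along $\bp_q^{(n)}$ is at most its upper limit along the replies of user $q$.}

\begin{lemma}\label{le:contr}
Let $\eps$ be small. Let $\mu^\circ\in\cM$ and $0\le\bp^\circ\le\bar\mu$ satisfy $T_{\mu^\circ}\bp^\circ(k)=\bp^\circ(k)$ on the regular carriers, and $|\av{p_q^\circ}-1|\le e\le1$ for all $q$. Put $\theta=1-1/(2V)$. Then every feasible $\bp\le2\bar\mu$ satisfies
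\begin{align}
|\mu_q(\bp)-\mu_q^\circ|&\le C\big(\eps\|\bp-\bp^\circ\|+w+e\big),\label{c1}\\
\|\WF(\bp)-\bp^\circ\|&\le\theta\|\bp-\bp^\circ\|+C(w+e).\label{c2}
\end{align}
Every run of the smoothed asynchronous IWFA has $\limsup_n\|\bp^{(n)}-\bp^\circ\|\le C(w+e)$.
\end{lemma}

\begin{proof}
Apply \eqref{Lip} to $(\mu(\bp),\bp)$ and $(\mu^\circ,\bp^\circ)$. In the first term, the regular carriers contribute at most $C\eps\av\Sigma\|\bp-\bp^\circ\|$ and the others at most $Cw$. The second term is at most $e+\bar\mu w$. This proves \eqref{c1}.

On a regular carrier $\bB v=v-\one$, so \eqref{P} and \eqref{c1} give
\[
|\WF_q(\bp)(k)-p_q^\circ(k)|\le\big(v_q(k)-1+C\eps\big)\|\bp-\bp^\circ\|+C(w+e).
\]
For $C\eps\le1/2$ this implies \eqref{c2}.

By (F), a run is eventually bounded by $2\bar\mu$. A profile assembled from delayed allocations is feasible, and $\|\cdot\|$ is a maximum over the users. So (F) and \eqref{c2} show that the upper limit $A$ in the statement satisfies $A\le\theta A+C(w+e)$.
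\end{proof}

\noindent\textbf{Relay carriers.} Suppose that the levels of user $q$ lie in $[\mu_q^-,\mu_q^+]$. This interval is given by $\cM$ in case (b) of Lemma \ref{le:levels}, and is $[1,\bar\mu]$ in case (a). A carrier is a \emph{relay} for the cycle $\cC$, with thresholds $t_q\in(0,1/\Gamma]$, if for all $q\in\cC$
\begin{equation}\label{relay}
\mu_q^--\nu_q-\bar\mu\sum_{r\neq q^-}S_{qr}\geq t_q,\qquad\quad \mu_q^+-\nu_q\le S_{qq^-}\,t_{q^-} .
\end{equation}
Call user $q\in\cC$ \emph{on} if its power on this carrier is at least $t_q$, and \emph{off} if it is zero. When all the powers on the carrier are at most $\bar\mu$, \eqref{relay} gives the following rule: the reply of $q$ is on if $q^-$ is off, and off if $q^-$ is on.

\begin{lemma}\label{le:relay}
(a) If there is a relay, the simultaneous IWFA converges from no spread starting point. Also, the relay does not settle at any levels in the given intervals.

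(b) If there is a relay for an odd cycle, no run of the undamped IWFA from a spread starting point converges.

(c) If there are $J\le a_0N$ relays for an even cycle, where $a_0>0$ is a small constant, then there are at least $2^J$ NE.

(d) Given $\cC$ and $\zeta>0$, one can fix $\delta$ and the $t_q$ so that, for all small $\eps$, a carrier is a relay for $\cC$ with probability at least $e^{-(\kappa(\cC)+\zeta)/\eps}$.
\end{lemma}

\begin{proof}
(a) All the users of $\cC$ start on. They are then all off and all on, alternately. The iterates of $T_\mu$ from zero alternate in the same way.

(b) By induction, each user of $\cC$ is on or off at all times, whatever the delays. If the run converges, each status is eventually constant. Every user keeps updating and $\tau_r^q(n)\to\infty$, so eventually $q$ is on exactly when $q^-$ is off. This is impossible on an odd cycle.

(c) On each of the $J$ relays, choose one of the two alternating on/off patterns. The feasible profiles that are bounded by $\bar\mu$ and have these patterns form a compact convex set, which $\WF$ maps into itself. For small $a_0$ this set contains the profile in which each user is flat outside the carriers where it is off. Brouwer's theorem gives a NE in each of these $2^J$ disjoint sets.

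(d) Let $0<\xi\le1/3$. By \eqref{cost}, we can choose $t_q>0$ with
\[
\frac{t_q}{t_{q^-}\,g_{qq^-}}=\frac{\kappa(\cC)}{\ell}\qquad(q\in\cC),
\]
and scale them so that $t_q\le\min\{\xi/2,1/\Gamma\}$. Choose $\delta$ with $\delta\mu_q^0\le\xi t_q$. Require, for all $q\in\cC$,
\[
(1+2\xi)t_q\le\mu_q^0-\nu_q\le(1+3\xi)t_q,\qquad X_{qr}\le1\ \ (r\neq q,q^-),\qquad \eps X_{qq^-}\geq\frac{1+4\xi}{1-\xi}\cdot\frac{\kappa(\cC)}{\ell}.
\]
The left side of the first inequality in \eqref{relay} is then at least $(1+\xi)t_q-C\eps$, which is at least $t_q$ for small $\eps$. Since $\nu_q\geq(1-\xi)\mu_q^0$, we also have
\[
S_{qq^-}t_{q^-}\geq(1-\xi)\,g_{qq^-}\,\eps X_{qq^-}\,t_{q^-}\geq(1+4\xi)t_q\geq\mu_q^+-\nu_q .
\]
The requirements are independent. Their probability is a positive constant times $\exp\big(-\frac{1+4\xi}{1-\xi}\kappa(\cC)/\eps\big)$. Take $\xi$ small.
\end{proof}

\section{Proof of Theorem \ref{th:threshold} and Proposition \ref{pr:C1}}\label{app:threshold}

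\noindent\emph{Step 1: convergence for $\kappa<\kc$.} Choose $\delta$ with $(1+\delta)\kappa\le(1-2\delta)\kc$. By \eqref{max}, w.h.p.\ all the carriers are regular and $w=0$. Apply Lemma \ref{le:contr} with $\bp^\circ$ a NE, $\mu^\circ$ its levels and $e=0$. Every run converges to $\bp^\circ$. Since each NE is a constant run, the NE is unique.

\medskip
\noindent\emph{Step 2: uniqueness for $\kappa<\ke$.} Choose $\delta$ so that w.h.p.\ $\eps\Sigma(k)\le(1-2\delta)\ke$ for all $k$. Let $\bp,\bp'$ be two NE, and let $\Delta$ be the largest difference between their levels. On a given carrier put $x=\bp(k)-\bp'(k)$. Let $\bB^\pm$ keep the entries of $\bB(k)$ with $x_qx_r<0$, and be zero elsewhere. Inequality \eqref{P} and its mirror image give
\[
|x|\le\Delta\one+\bB^\pm|x| .
\]
The graph of $\bB^\pm$ is bipartite, so all its cycles are even. Lemma \ref{le:cycle} gives $\rho(\bB^\pm)\le1-\delta$, and compactness gives $|x|\le C\Delta\one$. The last term of \eqref{Lip} vanishes, so $\beta\Delta\le C\eps\av\Sigma\Delta$. Since $\eps\to0$, we get $\Delta=0$ and $\bp=\bp'$.

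\medskip
\noindent\emph{Step 3: the negative statements.} Suppose that $\kappa>\kappa(\cC)$. By Lemma \ref{le:relay}(d), the number of relays for $\cC$ in one comb is binomial with mean at least $L^{1-(\kappa(\cC)+\zeta)/\kappa}$, where $\zeta>0$ is arbitrary. So for any $0<a<1-\kappa(\cC)/\kappa$ there are w.h.p.\ at least $L^a$ relays. Apply parts (a), (c) and (b) of Lemma \ref{le:relay} to a cheapest cycle, a cheapest even cycle and a cheapest odd cycle, respectively. This completes the proof of Theorem \ref{th:threshold}.

\medskip
\noindent\emph{Step 4: Proposition \ref{pr:C1}.} On $\mathcal D_q^{\min}$ we have $\nu_q<(1+\delta)\mu_q^0$. So \eqref{max} gives $[\bS^{\max}]_{qr}\le(1+\delta)^2\kappa g_{qr}$ w.h.p. Conversely, w.h.p.\ some carrier of a comb has
\[
(1-2\delta)\mu_q^0\le\nu_q<(1-\delta)\mu_q^0,\qquad\nu_r<(1-\delta)\mu_r^0,\qquad X_{qr}\geq(1-\delta)\ln L .
\]
For large $N$ there are feasible profiles that leave this carrier empty, so it belongs to $\mathcal D_q^{\min}\cap\mathcal D_r^{\min}$. Hence $[\bS^{\max}]_{qr}\geq(1-2\delta)(1-\delta)\kappa g_{qr}$. Let $\delta\to0$. \qedsymbol

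\section{Proof of Theorem \ref{th:exact}}\label{app:exact}

Near the threshold there are irregular carriers, and they must be treated exactly. We first show that a generic carrier behaves robustly, whether or not it settles.

For $\bS\geq0$, $b\in\mathbb R^Q$ and $|s|\le1$, consider the system
\begin{equation}\label{bracket}
u=[\,b+s\one-\bS l\,]_0^{m},\qquad l=[\,b-s\one-\bS u\,]_0^{m}.
\end{equation}
Order the pairs by $(u,l)\preceq(u',l')$ if $u\le u'$ and $l\geq l'$. The right side of \eqref{bracket} is bounded, and is increasing in $(u,l)$ and in $s$ for this order. By Tarski's theorem there is a greatest solution $(u^s,l^s)$. It increases with $s$, and it dominates every nonnegative pair that is $\preceq$ its own image. For $b=\mu-\nu$, the pair $(u^0,l^0)$ is $(u(\mu),l(\mu))$.

A \emph{labeling} declares each of the $2Q$ coordinates to be zero, at the mask, or free (strictly between the two). Given a labeling, the free coordinates solve a linear system. Let $P(\bS)$ be its determinant. By Cramer's rule, the arguments of the $2Q$ projections are then
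\[
z_i(s)=\frac{Z_i(\bS,b)+s\,Y_i(\bS)}{P(\bS)},
\]
with polynomials $Z_i$ and $Y_i$. Call $(\bS,b)$ \emph{$t$-generic} if, for all labelings, the polynomials $P$, $Z_i$ and, for finite masks, $Z_i-m_iP$ have modulus at least $t$. At $\bS=0$ these polynomials equal $1$, $b_q$ and $b_q-m_q$, so none of them vanishes identically.

\begin{lemma}\label{le:generic}
Let $(\bS,b)$ be $t$-generic, with $0<t\le1$ and entries of modulus at most $R$. There is $C_R\geq1$ such that, with $\eta=t/C_R$, the pair $(u^s,l^s)$ is affine in $s\in[-\eta,\eta]$. Moreover:

(a) If $u^0=l^0$, there is a set $A$ of users such that $u_q^\eta=l_q^\eta$ for $q\notin A$, $\rho(\bS_{AA})<1$, and $(\mathbf I-\bS_{AA})^{-1}\one\le(C_R/t)\one$.

(b) If $u^0\neq l^0$, then $u_q^{-\eta}>l_q^{-\eta}$ for some $q$.
\end{lemma}

\begin{proof}
Choose $C_R$ larger than all the $|Y_i|$. Then no $z_i(s)$ equals $0$ or $m_i$ for $|s|\le\eta$. So each labeling yields a solution of \eqref{bracket} with those labels either for all such $s$ or for none. The solutions thus form finitely many affine branches, which never meet because their labels differ. The sets of $s$ on which the various branches are greatest are closed and disjoint, and they cover $[-\eta,\eta]$. Hence one branch is greatest throughout.

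(a) The labels of $u$ and $l$ agree. Let $A$ be the set of free users, and put $y=\frac12\frac{d}{ds}(u_A^s-l_A^s)$. Monotonicity in $s$ gives $y\geq0$, and \eqref{bracket} gives $y=\one+\bS_{AA}y$. Therefore $\rho(\bS_{AA})<1$ and $y=(\mathbf I-\bS_{AA})^{-1}\one$. The entries of $y$ are at most $\max_i|Y_i/P|\le C_R/t$.

(b) If the labels of $u$ and $l$ agreed, then $(l^0,u^0)$ would solve the same nonsingular linear system as $(u^0,l^0)$, and so $u^0=l^0$. Thus some $q$ has different labels in $u$ and $l$. Since $u^0\geq l^0$, its label in $u$ is the higher one. The labels do not change with $s$, so $u_q^s>l_q^s$ throughout.
\end{proof}

\noindent\emph{Step 1: the mean-field levels.} If $\max_q|\mu'_q-\mu_q|\le s$, comparison with \eqref{bracket} at $b=\mu-\nu$ gives $u^{-s}\le u(\mu')\le u^s$. For each $\mu$, a carrier is almost surely $t$-generic for some $t>0$. So Lemma \ref{le:generic} and dominated convergence show that $\E u(\mu)$ is continuous.

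On the box in \eqref{mf}, user $q$ is silent unless $\nu_q<2\mu_q^0$, and then $S_{qr}\le2\eps g_{qr}X_{qr}$. Hence
\[
0\le f_q(\mu_q)-\E u_q(\mu)\le C\eps .
\]
For small $\eps$, the Poincar\'e--Miranda theorem gives a solution of \eqref{mf}, and every solution is within $O(\eps)$ of $\mu^0$. In particular, $\hat\mu\in\cM$ for any fixed $\delta$ once $\eps$ is small. Regular carriers settle and relays do not. So \eqref{Ew} and Lemma \ref{le:relay}(d) give $\eps\ln\pi(\eps)\to-\kc$.

\medskip
\noindent\emph{Step 2: reduction to the critical case.} Clearly (a) implies (b). Also, (c) has probability $(1-\pi(\eps))^N$, so \eqref{prob} follows from the equivalence. To prove uniformity, it suffices to treat sequences $\eps=\eps_N\le\eps_0$ for which $\eps\ln N$ has a limit $\kappa\in[0,\infty]$.

If $\kappa<\kc$, then w.h.p.\ all the carriers are regular, and (a) and (c) both hold. If $\kappa>\kc$, then w.h.p.\ there is a relay, and (b) and (c) both fail. Here, for finite $\kappa$ we have $\eps\to0$ and may use Lemma \ref{le:relay}(d) with any $\zeta$. For $\kappa=\infty$ we use it with $\zeta=1$, which fixes $\eps_0$. From now on, $\eps\ln N\to\kc$.

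\medskip
\noindent\emph{Step 3: the irregular carriers are few and generic.} By \eqref{max}, w.h.p.\ $\eps\Sigma(k)\le2\kc$ for all $k$. By \eqref{Ew} and Markov's inequality, w.h.p.\ $w\le N^{-1/2}$ if $\delta<1/8$.

On each carrier, discard the users with $\nu_q\geq\bar\mu$, whose replies are always zero. For the remaining users, the entries of $\bS$ and of $b=\hat\mu-\nu$ are bounded by a constant $R$. We claim that, for small $\delta$, w.h.p.\ every irregular carrier is $N^{-1/4}$-generic.

Fix the set of remaining users. Since $S_{qr}=c_{qr}(\eps X_{qr})\nu_q/\sigma_q^2$, the polynomials that define genericity are polynomials in the variables $\nu_q$ and $\eps X_{qr}$, which range over a fixed box. Their degrees are at most some $d_0=d_0(Q)$. Each has a coefficient of modulus one, as we see by setting all the $X_{qr}$, $q\ne r$, to zero. For such a polynomial, the part of the box where its modulus is at most $t$ has volume at most $Ct^{1/d_0}$ \cite{CW}.

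The variables $\nu_q$ have bounded densities. On the irregular set, the joint density of the variables $\eps X_{qr}$ is at most
\[
\eps^{-Q^2}e^{-(1-2\delta)\kc/\eps}\le N^{-1+3\delta}
\]
for large $N$. So the expected number of irregular carriers that have $\eps\Sigma\le2\kc$ and are not $N^{-1/4}$-generic is at most $CN^{3\delta-1/(4d_0)}$. Fix $\delta<\min\{1/8,1/(12d_0)\}$, and the claim follows. We put $\eta=N^{-1/4}/C_R$.

\medskip
\noindent\emph{Step 4: the levels approach $\hat\mu$.} Take $\mu^\circ=\hat\mu$, and let $\bp^\circ(k)$ be the vector $u(\hat\mu)$ of carrier $k$. By \eqref{mf} and Chebyshev's inequality, Lemma \ref{le:contr} applies w.h.p.\ with $e=N^{-1/3}$. So every NE is within $CN^{-1/3}$ of $\bp^\circ$ in the norm $\|\cdot\|$. By \eqref{c1}, the levels of every run are eventually within $CN^{-1/3}<\eta$ of $\hat\mu$.

\medskip
\noindent\emph{Step 5: (c) implies (a).} Fix a NE $\bp^\star$ and a run. Let $d_q(k)=\limsup_n|p_q^{(n)}(k)-p_q^\star(k)|$. Let $\Delta$ be the upper limit of the differences between the levels used in the run and those of $\bp^\star$, maximized over the users. On a regular carrier, (F) and \eqref{P} give $d(k)\le\Delta\one+\bB(k)d(k)$, so $d(k)\le V\Delta\one$.

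On an irregular carrier, let $\overline x$ and $\underline x$ be the upper and lower limits of the powers. By (F) and Step 4, the pair $(\overline x,\underline x)$ is $\preceq$ its image under \eqref{bracket} with $s=\eta$. Hence $l^\eta\le\underline x\le\overline x\le u^\eta$, and the same bounds hold for $\bp^\star(k)$. By Lemma \ref{le:generic}(a), $d(k)$ vanishes outside $A$. On $A$ it satisfies $d_A\le\Delta\one+\bS_{AA}d_A$, so $d(k)\le CN^{1/4}\Delta\one$.

Now \eqref{Lip} gives
\[
\beta\Delta\le C\big(\eps+N^{1/4}w\big)\Delta .
\]
The factor in parentheses tends to zero, so $\Delta=0$ and $d=0$. Thus every run converges to $\bp^\star$, which is therefore the only NE.

\medskip
\noindent\emph{Step 6: (b) implies (c).} Suppose that carrier $k_0$ does not settle. It is irregular, hence generic. Take a NE, remove all the power from $k_0$, and redistribute it over the other carriers. By Markov's inequality, $p_q^\star(k)\le(1+\min\{m_q,2\})/2$ on a constant fraction of the carriers. So this can be done feasibly by adding $O(1/N)$ to each of them.

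Run the simultaneous IWFA from the resulting profile, which is within $CN^{-1/3}$ of $\bp^\circ$. By \eqref{c2} and \eqref{c1}, the levels are within $\eta$ of $\hat\mu$ at \emph{all} times. For such levels $\mu$, system \eqref{bracket} with $s=-\eta$ gives, on carrier $k_0$,
\[
x\le l^{-\eta}\ \Rightarrow\ T_\mu x\geq u^{-\eta},\qquad\quad x\geq u^{-\eta}\ \Rightarrow\ T_\mu x\le l^{-\eta}.
\]
The run starts at $x=0$, so it alternates between these two regions. By Lemma \ref{le:generic}(b), it does not converge. \qedsymbol

\section{Proof of Theorems \ref{th:fixed} and \ref{th:exponent}}\label{app:fixed}

\noindent\textbf{Theorem \ref{th:fixed}(i) and (ii).} Use Lemma \ref{le:levels}(a), and take $t_q=1/(2\Gamma)$. Conditions \eqref{relay} hold whenever the direct gains are large, the cross gains along the cycle are larger still, and the other cross gains are small. So a carrier is a relay for a given cycle with a fixed positive probability. With probability $1-O(1/L)$, a constant fraction of one comb consists of relays. Apply Lemma \ref{le:relay} to a cycle of length two and, if $Q\geq3$, to one of length three.

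\medskip
\noindent\textbf{Theorem \ref{th:fixed}(iii).} Consider the cycle with $1^-=3$, $2^-=1$ and $3^-=2$, and write $q^+$ for the successor of $q$. Put $h=(1-\alpha_+)/2$ and $\lambda=1/(8\bar\mu)$. Choose an integer $J\geq1$ with $\alpha_+^J\le\lambda\alpha_-$, and put $M=J+3$. Let $t_1=t_2=h\alpha_-^M$. Choose an integer $j_0\geq1$ with $\Gamma\alpha_+^{j_0}\le t_1$, and let $t_3=\min\{t_1,\alpha_-^{j_0+M}/\Gamma\}$.

With probability $1-O(1/L)$, some carrier satisfies
\[
\nu_q+\bar\mu\sum_{r\neq q^-}S_{qr}\le\frac14,\qquad\bar\mu\le S_{qq^-}\,t_{q^-}\le2\bar\mu,\qquad q=1,2,3,
\]
because this event has a fixed positive probability. Let $x_q(n)$ be the powers on that carrier. All the powers are at most $\bar\mu$ at all times. So the reply of $q$ is zero if it reads $x_{q^-}\geq t_{q^-}$, and is at least $1/2$ if it reads $x_{q^-}\le\lambda t_{q^-}$.

Call the interval $[n_j,n_{j+1}]$ \emph{epoch $j$}. Say that $q$ is \emph{high} in an epoch if $x_q\geq t_q$ throughout it, and \emph{low} if $x_q\le\lambda t_q$ throughout it. A balanced run has three properties, in which epoch $-1$ is ignored.
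\begin{itemize}
\item Throughout epoch $j$, $x_q\geq\alpha_-x_q(n_j)$.
\item If $q^-$ is high in epochs $j-1$ and $j$, then $x_q$ does not increase in epoch $j$, and $x_q(n_{j+1})\le\alpha_+x_q(n_j)$.
\item If $q^-$ is low in epochs $j-1$ and $j$, then $x_q(n_{j+1})\geq h$. If also $x_q(n_j)\geq h$, then $x_q\geq h$ throughout epoch $j$.
\end{itemize}
Call $(q,j)$ a \emph{handover} if
\[
x_q(n_j)\le t_q/\alpha_-\qquad\text{and}\qquad x_{q^-}\geq t_{q^-}\alpha_-^{-M}\ \text{ throughout epoch } j-1 .
\]
From a spread starting point, $x_3\geq\alpha_-^{j_0}/\Gamma\geq t_3\alpha_-^{-M}$ up to time $n_{j_0}$. Hence $x_1(n_{j_0})\le\Gamma\alpha_+^{j_0}\le t_1$, and $(1,j_0)$ is a handover.

Now let $(q,j)$ be any handover. Let $j'\le\infty$ be the first index with $j'\geq j+M$ and $x_{q^-}(n_{j'})\le t_{q^-}/\alpha_-$. By the first property, $q^-$ is high in epochs $j-1,\ldots,j'-1$. By the second, $q$ is low in epochs $j+J,\ldots,j'-1$. By the third, $x_{q^+}\geq h$ throughout epochs $j+J+2,\ldots,j'-1$, a range that is not empty.

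The predecessor of $q^-$ is $q^+$, and $h\geq t_{q^+}\alpha_-^{-M}$. So $x_{q^-}$ eventually decays geometrically while the above lasts, which forces $j'<\infty$. Then $(q^-,j')$ is again a handover. Thus each of the three powers is infinitely often at least $h$, and infinitely often at most $t_1/\alpha_-<h$. The run does not converge. \qedsymbol

\medskip
\noindent\textbf{Theorem \ref{th:exponent}.} For the upper bound, choose $\delta$ with $3\delta\kc\le\zeta/2$. Apply Lemma \ref{le:contr} with $\bp^\circ$ any NE and $e=0$. The regular carriers contribute at most $Cw$ to $D$. By (F), the others contribute at most $\bar\mu w$. For fixed $\eps$, \eqref{lln} gives $w\le2\E w$ w.h.p. So \eqref{Ew} gives
\[
D\le Ce^{-(\kc-\zeta/2)/\eps},
\]
which is below the stated bound for small $\eps$. For the simultaneous IWFA, iterating \eqref{c2} bounds the average distance at time $n\geq1$ by $C\theta^{n}+Cw$. This gives the claim on the number of iterations.

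For the lower bound, apply Lemma \ref{le:relay}(d) to a cheapest cycle, with $\zeta/2$ in place of $\zeta$. By \eqref{lln}, w.h.p.\ the fraction of relays is at least $\frac12e^{-(\kc+\zeta/2)/\eps}$. Start the simultaneous IWFA from the flat allocation. At every step, a user $q$ of the cycle changes its power on every relay by at least $t_q$. By the triangle inequality,
\[
D\geq\tfrac14\,t_q\,e^{-(\kc+\zeta/2)/\eps},
\]
which exceeds the stated bound for small $\eps$. \qedsymbol

\end{document}
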